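# Any Bandwidth, One Transport Budget: Sharp Sensor Consistency for Spatio-Temporal Field Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spatio-Temporal Field Operator (STFO) of Xie et al. (2026) lifts sensor data to a latent grid by normalized Gaussian averaging. Its consistency theorem either pays a factor $\sigma^{-1}e^{1/\sigma^2}$ in the encoder bandwidth $\sigma$, or requires quasi-uniform sensors and a bandwidth tied to their spacing. ***This paper rests on the observation that a layout can change a forecast only by paying for transport throughout the region the decoder reads.*** For reference densities bounded above and below, we determine the worst-case forecast error over arbitrary layouts up to constants, jointly in the Wasserstein distance $W_p$, both bandwidths, and the grid spacing. For the mean forecast error on fine grids, we prove that a bandwidth-free $W_1$ bound holds if and only if the reference dominates a positive multiple of Lebesgue measure. For every reference measure, we also find the optimal order of the fixed-bandwidth constant. The architecture is unchanged, and all lower bounds are realized by finite layouts.

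## 1 Introduction

***Sensor-discretization consistency*** is what allows a forecaster to be reused as its sensor network grows: layouts that sample a field similarly should produce similar predictions. Xie et al. (2026, Theorem 1) prove this for STFO on the unit square in two regimes. At a fixed bandwidth $\sigma$, the error is $O(\sigma^{-1}e^{1/\sigma^2}W_1(\nu_{\mathcal S},\mu))$, where $\nu_{\mathcal S}$ is the empirical sensor measure and $\mu$ is a reference. For quasi-uniform layouts with $\sigma$ proportional to the fill distance $h_{\mathcal S}$, it is $O(h_{\mathcal S})$.

***Neither regime gives a useful bound for narrow kernels on irregular layouts.*** If $\sigma$ equals the grid spacing $1/31$ used in that paper, the exponential factor is $e^{961}$. When $\mu$ has a density bounded below, the same proof gives a factor $\sigma^{-3}$, which still diverges. Two effects stand in the way of a uniform bound. A layout may have holes, where the normalizing denominator is exponentially small. It may also have heavy clusters, which dominate averages many bandwidths away.

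***Both effects can be charged to transport cost.*** A hole of radius $r$ in dimension $D$ costs about $r^{D+1}$ to create. A distant cluster has a large effect on an average, but it competes with the local sensors only within a correspondingly thin layer.

This paper makes three contributions. ❶ We prove one error law, with matching lower bounds, for all $p\in[1,\infty]$, all bandwidths up to the side of the domain, and all grids (Theorem 1). ❷ We characterize the references that admit a bandwidth-free mean bound, with no restriction on clustering (Theorem 2). ❸ For an arbitrary reference, as in the original fixed-bandwidth statement, we identify the best constant up to a bounded factor (Theorem 3).

## 2 Problem Formulation

***Layouts and observations.*** Let $\Omega=[0,1]^D$ with $D\ge1$; Xie et al. take $D=2$. A layout is a finite set $\mathcal S\subset\Omega$, and $\nu_{\mathcal S}$ is its uniform probability measure. A sensor at $y$ supplies the encoded history $\zeta(y)\in\mathbb R^d$, where $\zeta$ is $L_\zeta$-Lipschitz. As in the original theorem, observations are noiseless, and coordinates and trained maps are fixed within each comparison.

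***Forecast discrepancy.*** Section 3 defines a forecast $\mathcal G_\theta^\nu(x)$ for every probability measure $\nu$ on $\Omega$. We study
$$\Delta(x)=\|\mathcal G^\nu_\theta(x)-\mathcal G^\mu_\theta(x)\|,\qquad \overline\Delta=\int_\Omega\Delta(x)\,dx .$$
The reference $\mu$ may be a limiting measure or an earlier layout. The distance $W_p(\nu,\mu)$ is the least $L^p(\pi)$ norm of $|y-y'|$ over couplings $\pi$ with $y\sim\mu$ and $y'\sim\nu$.

## 3 Methodology

We recall the three stages of STFO and indicate how each is analyzed. The grid $\Xi=\{\xi_g\}_{g=1}^G$ has $n\ge2$ points per axis, spacing $h=1/(n-1)$, and $G=n^D$. The bandwidths $\sigma,\sigma_{\rm dec}$ lie in $(0,1]$, and $\kappa_s(x,y)=e^{-|x-y|^2/2s^2}$.

### 3.1 Field Encoder

The kernel mass and the lift are
$$K_\nu(x)=\int\kappa_\sigma(x,y)\,d\nu(y),\qquad I_\nu f(x)=\frac1{K_\nu(x)}\int\kappa_\sigma(x,y)f(y)\,d\nu(y).$$
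The encoder computes $\mathbf r_g=I_\nu\zeta(\xi_g)$ and $\mathbf z_g=\psi_\theta(\mathbf r_g,\xi_g)$. We track the spread of the weights and the lift error:
$$m_\nu(x)=\frac1{K_\nu(x)}\int|x-y|\,\kappa_\sigma(x,y)\,d\nu(y),\qquad E(x)=\sup_{\operatorname{Lip}f\le1}|I_\nu f(x)-I_\mu f(x)|.$$
Lemmas 2 and 4 show that the errors $E_g=E(\xi_g)$ share a single transport budget.

### 3.2 Conditioned Field Operator

Let $\widehat{\mathbf X}(k)=G^{-1}\sum_g\mathbf X_ge^{-2\pi ik\cdot t_g}$, with phase nodes $t_g=(1-1/n)\xi_g$. The spectral descriptor $\mathbf c$ consists of a stabilized centroid, slope, and band ratios. We use only that it is a locally Lipschitz function of finitely many coefficients $\widehat{\mathbf z}(k)$. Starting from $\mathbf X=\mathbf z$, each of $L$ blocks sets $\mathbf X^{\rm c}_g=\mathbf X_g\odot(\mathbf 1+\boldsymbol\gamma(\mathbf c))+\boldsymbol\delta(\mathbf c)$ and returns
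$$\operatorname{LN}\Bigg(\mathbf X_g+\sum_{k\in\mathcal K_M}\mathbf R(k)\widehat{\mathbf X^{\rm c}}(k)e^{2\pi ik\cdot t_g}+O\bigg(\frac{(G^{-1}\sum_j\mathbf v_j\mathbf k_j^\top)\mathbf q_g}{\mathbf q_g^\top G^{-1}\sum_j\mathbf k_j+\epsilon_a/G}\bigg)\Bigg)+\mathbf b_{\rm res}.\tag{1}$$
Here $O$ is affine, $\mathbf v_g$ is affine in $\mathbf X^{\rm c}_g$, and $\mathbf q_g,\mathbf k_g$ apply $\mathrm{ELU}+1$ to affine functions of $\mathbf X_g^{\rm c}$. Nodes interact only through grid averages, which Lemma 6 exploits.

### 3.3 Query Decoder

Let $\mathbf H_g$ be the last block's output and $b_g(x)=\kappa_{\sigma_{\rm dec}}(x,\xi_g)/\sum_j\kappa_{\sigma_{\rm dec}}(x,\xi_j)$. Then
$$\mathcal G^\nu_\theta(x)=\mathbf W_{\rm out}\operatorname{LN}\Big(\sum_gb_g(x)\mathbf H_g\Big)+\mathbf s(x),$$
where the bias and local-history term $\mathbf s(x)$ cancels in $\Delta$. The decoder reads a window of width $\ell=\max\{\sigma_{\rm dec},h\}$. Up to constants, the $r$-neighborhood of the nodes in this window has volume
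$$V(r)=\begin{cases}(r\ell/h)^D,&r\le h,\\ \ell^D,&h\le r\le\ell,\\ r^D,&r\ge\ell.\end{cases}$$
Define the increasing bijections of $[0,\infty)$
$$\Phi_p(\varepsilon)=\varepsilon\,V(\max\{\sigma,\varepsilon\})^{1/p},\qquad \mathcal R_p=\Phi_p^{-1}.\tag{2}$$
We will show that $\Phi_p(\varepsilon)$ is the transport budget needed to move a forecast by $\varepsilon$.

## 4 Results

The results answer four questions. Appendix C contains the formal statements and proofs.

- ***RQ1:*** How far can a layout move one forecast?
- ***RQ2:*** When is the mean error bounded independently of the bandwidth?
- ***RQ3:*** What is the correct constant for an arbitrary reference?
- ***RQ4:*** What follows for refinement and expansion?

### 4.1 Pointwise Error (RQ1)

Suppose that $\mu$ has density bounded above and below. Theorem 1 shows that, over layouts with $W_p(\nu_{\mathcal S},\mu)\le w\le1$, the worst-case error has exact order $\mathcal R_p(w)$. In particular, $\mathcal R_\infty(w)=w$. For $h\le\sigma$,
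$$\mathcal R_p(w)=\min\Big\{\frac{w}{\max\{\sigma,\sigma_{\rm dec}\}^{D/p}},\ w^{p/(p+D)}\Big\}.$$
For $\sigma<h$ there are four phases. In the original setting $D=2$, $p=1$, they are:

| Range of $w$ | $[0,\ \sigma^3\ell^2/h^2]$ | $[\sigma^3\ell^2/h^2,\ h\ell^2]$ | $[h\ell^2,\ \ell^3]$ | $[\ell^3,\ 1]$ |
|---|---|---|---|---|
| Worst-case error | $wh^2/(\sigma\ell)^2$ | $(wh^2/\ell^2)^{1/3}$ | $w/\ell^2$ | $w^{1/3}$ |

### 4.2 Mean Error (RQ2)

Suppose only that $\mu$ gives mass at least $a\sigma^D$ to every cube of side $\sigma$ in $\Omega$, and that $h\le\sigma$. Theorem 2 gives, for every layout,
$$\overline\Delta\lesssim\frac{\Lambda}{a}\,W_1(\nu_{\mathcal S},\mu),\qquad \Lambda=1+\frac h\sigma\sqrt{\log\frac e{a\sigma^D}}.\tag{3}$$
Both terms of $\Lambda$ are necessary. For $D=2$, $a=1$ and $\sigma=h=1/31$, we have $\Lambda<4$. On fine grids, the best bandwidth-free constant has order $1/a_*(\mu)$, where $a_*(\mu)=\max\{a\ge0:\mu\ge a\,\mathrm{Leb}|_\Omega\}$. It is infinite exactly when $a_*(\mu)=0$.

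### 4.3 Arbitrary References (RQ3)

Let $\delta_\mu(x)=\operatorname{dist}(x,\operatorname{supp}\mu)$. For every $\mu$ and $\sigma\le1/6$, Theorem 3 shows that the best constant as $W_1\to0$, uniformly over queries and decoder bandwidths, has order
$$\Gamma=\max_g\frac{\sigma+m_\mu(\xi_g)}{(\sigma+\delta_\mu(\xi_g))\,K_\mu(\xi_g)}.\tag{4}$$

### 4.4 Refinement and Expansion (RQ4)

Corollary 1 recovers the original local regime from the case $p=\infty$ and removes its lower bound on $\sigma$. Corollary 2 compares two layouts directly. Adding $N'\le N$ arbitrarily placed sensors to a covering layout of $N$ sensors changes forecasts by $O(\Lambda\sigma N'/(aN))$ on average.

## 5 Conclusion

The sensitivity of STFO to its sensors is governed by the volume its decoder reads and by the lowest density of the reference. The lower bounds are worst-case statements: they use one explicit network and layouts of unrestricted size, and a particular trained model may be less sensitive. We have not optimized dimensional constants or treated observation noise.

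### AI use statement

This paper, including its proofs, was written by an AI system.

## A Related Work

***Kernel lifts on scattered data.*** The architecture, the consistency question, and the plan of propagating a lift error through the network are due to Xie et al. (2026). Fill-distance bounds for scaled Shepard approximation on quasi-uniform points appear in Senger et al. (2017). Verma et al. (2026) study the same lift on a periodic domain. They assume equal-volume cells, which gives $W_\infty=O(h_{\mathcal S})$, and obtain a quadrature error $O(h_{\mathcal S}/\sigma)$. On the cube, Lemma 2 gives $O(W_\infty)$ at every bandwidth.

***Stability of normalized kernels.*** The lift is also a Gaussian posterior expectation, a mean-shift average, and an attention head. The Wasserstein bounds of Sprungk (2020), Cvetković and Lie (2025), and Jin et al. (2018) allow general kernels, and their constants grow as the kernel concentrates. Bohbot et al. (2025) treat independently sampled tokens. The closest bandwidth-uniform result known to us is that of Ganguly and Sengupta (2026), who obtain a logarithmic modulus for the mean-shift field of an arbitrary law, integrated against that law. STFO instead evaluates the lift on the whole grid, including inside holes. For this problem we obtain a Lipschitz modulus and the exact condition for it to hold.

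***Borrowed ideas.*** The observation that a hole of radius $r$ costs $r^{p+D}$, and the resulting exponent $p/(p+D)$, are familiar from Bouchitté et al. (2007). Summing normalized kernels over bandwidth-sized cells follows Devroye and Krzyżak (1989) and is also used by Ganguly and Sengupta. The selection of disjoint balls is Vitali's.

## B Notation and Symbols

| Symbol | Meaning |
|---|---|
| $\sigma,\ h,\ \ell$ | Encoder bandwidth, grid spacing, decoder window width |
| $K_\nu,\ I_\nu,\ m_\nu$ | Kernel mass, lift, spread |
| $E,\ \Delta,\ \overline\Delta$ | Lift error, forecast error, mean forecast error |
| $a,\ \bar a$ | Lower and upper density bounds at scale $\sigma$ |
| $\mathcal R_p,\ \Lambda,\ \Gamma$ | Quantities in (2), (3), (4) |
| $y^{(k)},\ \mathbf e_k$ | Coordinate $k$ of $y$, unit vector on axis $k$ |

Balls and cubes are closed, and cubes are axis-parallel. Positive constants $C,c$ depend only on $D$, except that they may depend on $a,\bar a$ wherever Assumption 3 is used. In lower bounds they may also depend on the network's width, depth, and LayerNorm stabilizer. They never depend on $p$, the bandwidths, the grid, or $\nu$.

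## C Full Proofs

We bound the lift error first, then pass it through the network, and finally prove each theorem together with its converse.

### C.1 Conventions and Assumptions

**Assumption 1 (Regularity).** The field $\zeta$ is $L_\zeta$-Lipschitz and bounded by $B_\zeta$. The maps $\psi_\theta,\boldsymbol\gamma,\boldsymbol\delta$ are Lipschitz, all stabilizers are positive, and the finite sets of Fourier modes and descriptor bins are fixed.

**Assumption 2 (Coverage).** Every cube $Q\subset\Omega$ of side $\sigma$ has $\mu(Q)\ge a\sigma^D$, where $a>0$.

**Assumption 3 (Bounded concentration).** Every such cube has $\mu(Q)\le\bar a\sigma^D$.

Assumption 1 holds throughout. The other two are used only where stated, and nothing is assumed about $\nu$.

***Elementary estimates.*** The definitions give
$$\|I_\nu\zeta-I_\mu\zeta\|\le L_\zeta E,\qquad |m_\nu-m_\mu|\le E\le\min\{m_\mu+m_\nu,\sqrt D\}.\tag{5}$$
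From $|x-y|^2\le2|x-y'|^2+2|y-y'|^2$ and a lattice count,
$$\kappa_s(x,y')\le e^{|y-y'|^2/2s^2}\kappa_{\sqrt2s}(x,y),\qquad \#(\Xi\cap B(y,s))+\sum_g\kappa_s(\xi_g,y)\le C\max\{1,s/h\}^D.\tag{6}$$
Let $x\in\Omega$ and $\sqrt D\sigma\le r\le\sqrt D$. Then $B(x,r)\cap\Omega$ contains a cube of side $r/\sqrt D$, and hence at least $(r/(2\sqrt D\sigma))^D$ disjoint cubes of side $\sigma$. With $c_1=\frac12(2\sqrt D)^{-D}$, Assumption 2 therefore gives
$$\mu(B(x,r))\ge2c_1ar^D,\qquad K_\mu(x)\ge e^{-D/2}a\sigma^D.\tag{7}$$
In particular, $c_1a\le1$. Adding Assumption 3 and summing over shells gives
$$\mu(B(x,r))\le Cr^D\ \ (r\ge\sigma),\qquad\int\kappa_{3\sigma}(x,y)\,d\mu(y)\le C\sigma^D,\qquad m_\mu(x)\le C\sigma.\tag{8}$$

***Transport cost.*** For a coupling $\pi$ of $\mu$ and $\nu$ and for $p<\infty$, put
$$T(A)=\int|y-y'|^p\big(\mathbf 1_A(y)+\mathbf 1_A(y')\big)d\pi,\qquad \Theta(x)=\int\min\{|y-y'|,\sigma\}\big(\kappa_{2\sigma}(x,y)+\kappa_{2\sigma}(x,y')\big)d\pi.$$
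The mass that has an endpoint in $A$ and travels at least $r$ is at most $T(A)/r^p$. If $\pi$ is optimal, then $T(\Omega)=2W_p(\nu,\mu)^p$.

***Ball selection.*** Given a finite set $X$ with radii $\rho(x)>0$, repeatedly select a remaining point of largest radius and remove all points whose balls meet its ball. This yields disjoint balls $B(x_j,\rho_j)$ and a partition of $X$ into sets $X_j\subset B(x_j,2\rho_j)$ with $\rho\le\rho_j$ on $X_j$.

### C.2 Kernel Lifting and Gathering

**Lemma 1 (Centered comparison).** *For all $\mu,\nu$ and every coupling, on $\Omega$,*
$$|K_\mu-K_\nu|\le\frac{C\Theta}\sigma,\qquad E\le C\frac{(\sigma+m_\mu)\Theta}{\sigma K_\nu},\qquad E\le C\frac{(\sigma+m_\nu)\Theta}{\sigma K_\mu}.$$

*Proof.* For 1-Lipschitz $f$, let $F_x(y)=\kappa_\sigma(x,y)(f(y)-I_\mu f(x))$. Since $\int F_x\,d\mu=0$,
$$K_\nu(x)\big(I_\nu f(x)-I_\mu f(x)\big)=\int F_x\,d(\nu-\mu).\tag{9}$$
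We have $|f(y)-I_\mu f(x)|\le|y-x|+m_\mu(x)$. Writing $|\nabla F_x|$ for the local Lipschitz constant, it follows that
$$|F_x(y)|+\sigma|\nabla F_x|(y)\le C(\sigma+m_\mu(x))\,\kappa_{\sqrt2\sigma}(x,y).$$
If $|y-y'|\le\sigma$, integrate the slope along the segment and use (6). Otherwise, bound the two values separately. In both cases, $|F_x(y)-F_x(y')|$ is at most $C(\sigma+m_\mu(x))/\sigma$ times the integrand of $\Theta(x)$. This proves the second inequality. The third follows by symmetry, and the first by the same argument applied to $\kappa_\sigma(x,\cdot)$. ∎

**Lemma 2 (Shared budget).** *Under Assumptions 2 and 3, let $1\le p<\infty$ and $w=W_p(\nu,\mu)$. Then, for all $x\in\Omega$,*
$$E(x)^p\max\{\sigma,E(x)\}^D\le(Cw)^p,\qquad\sum_gE_g^p\min\{h,\max\{\sigma,E_g\}\}^D\le(Cw)^p.\tag{10}$$
*Moreover, $E\le CW_\infty(\nu,\mu)$ on $\Omega$.*

*Proof.* Take $\pi$ optimal and put $A(x)=\sigma^{-D}\int\kappa_{2\sigma}(x,y)\,dT(y)$.

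***Errors below the bandwidth.*** By (5) and (8), $m_\nu\le C\sigma+E$. Lemma 1 and (7) give $E\le C(\sigma+E)\Theta/\sigma^{D+1}$, so $\min\{E,\sigma\}\le C\Theta/\sigma^D$.

On pairs with $|y-y'|\le\sigma$, the weight $\kappa_{2\sigma}(x,y)+\kappa_{2\sigma}(x,y')$ has $\pi$-integral at most $C\sigma^D$, by (6) and (8). By Hölder's inequality these pairs contribute at most $CA^{1/p}$ to $\Theta/\sigma^D$. The other pairs contribute at most $\sigma^{1-p}A$, which is at most $A^{1/p}$ when $A\le\sigma^p$. Hence
$$\min\{E,\sigma\}\le CA^{1/p},\tag{11}$$
the case $A>\sigma^p$ being trivial.

***Errors above the bandwidth.*** Let $\rho(x)$ be the largest $r\ge\sqrt D\sigma$ with $T(B(x,r))\ge(c_1a)^pr^{p+D}$, and let $\rho(x)=0$ if there is none. The maximum exists because $T$ is finite and monotone. Put $s=2\max\{\rho(x),\sqrt D\sigma\}$. We claim that $E(x)\le Cs$.

By (5) we may assume $s\le\sqrt D$. For each $r\ge s$, the mass moving between $B(x,r)$ and the complement of $B(x,2r)$ is at most $(c_1a)^pr^D\le c_1ar^D$. Thus (7) and (8) give
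$$\nu(B(x,2s))\ge c_1as^D,\qquad\nu(B(x,r))\le Cr^D\quad(r\ge s).$$
Therefore $K_\nu(x)\ge c_1as^De^{-2s^2/\sigma^2}$. Summing over shells of width $s\ge\sigma$,
$$m_\nu(x)\le4s+Cs\sum_{j\ge4}(j+1)^{D+1}e^{-(j^2-4)s^2/2\sigma^2}\le Cs.$$
The claim follows from (5) and (8).

***Summation.*** If $\rho(x)=0$, then $E(x)\le C\sigma$, so $E(x)^p\le C^pA(x)$ by (11). If $\rho(x)>0$, then $\max\{\sigma,E(x)\}\le C\rho(x)$ and $\rho(x)^{p+D}\le C^pT(B(x,\rho(x)))$. Either case gives the first inequality in (10).

By (6), the nodes with $\rho=0$ contribute to the second at most
$$C^p\min\{h,\sigma\}^D\sigma^{-D}\max\{1,\sigma/h\}^D\,T(\Omega)=C^pT(\Omega).$$
Apply ball selection to the other nodes. The group $X_j$ contributes at most
$$C^p\rho_j^p\min\{h,\rho_j\}^D\max\{1,\rho_j/h\}^D=C^p\rho_j^{p+D}\le C^pT(B(x_j,\rho_j)).$$
The selected balls are disjoint, so (10) follows. Finally, $E\sigma^{D/p}\le CW_p\le CW_\infty$ for every $p$, and we let $p\to\infty$. ∎

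Without Assumption 3, the spread can be much larger than $\sigma$. The next lemma shows that the kernel mass then changes quickly, so it stays in a given range only on a thin set.

**Lemma 3 (Spread on a level band).** *Let $\eta$ be any probability measure on $\Omega$, and let $Q\subset\mathbb R^D$ be a cube of side $r\ge\sigma\ge h$. For $0<\alpha\le\min\{1,\beta\}$, set $R=2\sigma\sqrt{\log(e/\alpha)}$ and $Y=\{\xi\in\Xi\cap Q:\alpha\le K_\eta(\xi)\le\beta\}$. Then $m_\eta\le R+\sigma$ on $Y$, and*
$$h^D\sum_{\xi\in Y}m_\eta(\xi)\le Cr^{D+1}+Cr^{D-1}(\sigma^2+hR)\log(e\beta/\alpha).$$

*Proof.* For $u\ge R$, we have $ue^{-u^2/2\sigma^2}\le\sigma e^{-u^2/4\sigma^2}\le\sigma\alpha$. So points beyond distance $R$ contribute at most $\sigma$ to $m_\eta(\xi)$, which proves the first assertion.

For the remaining points use $|y-\xi|\le\sum_k|y^{(k)}-\xi^{(k)}|$. Fix $k$, and let $[s_-,s_+]$ be the $k$th side of $Q$. Points with $y^{(k)}\in[s_-,s_+]$ contribute at most $r$ to the $k$th term. Since $|Y|\le(2r/h)^D$, the contributions so far total at most $Cr^{D+1}$. By symmetry it remains to treat $y^{(k)}>s_+$.

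Let $P(x)=\int_{y^{(k)}>s_+}\kappa_\sigma(x,y)\,d\eta(y)$. This function is nondecreasing in $x^{(k)}$ on $x^{(k)}\le s_+$. If $u=y^{(k)}-\xi^{(k)}\in(0,R]$, then
$$1-\frac{\kappa_\sigma(\xi-h\mathbf e_k,y)}{\kappa_\sigma(\xi,y)}\ge1-e^{-hu/\sigma^2}\ge\frac{hu}{\sigma^2+hR}.$$
The left side is also nonnegative for $u>R$. Since $K_\eta(\xi)\ge\max\{\alpha,P(\xi)\}$,
$$\frac h{K_\eta(\xi)}\int_{y^{(k)}>s_+,\ |y-\xi|\le R}u\,\kappa_\sigma(\xi,y)\,d\eta(y)\le(\sigma^2+hR)\int_{P(\xi-h\mathbf e_k)}^{P(\xi)}\frac{dt}{\max\{\alpha,t\}}.$$
Along a grid line in direction $k$, these integration intervals have disjoint interiors and lie in $[0,\beta]$. The integrals therefore sum to at most $\log(e\beta/\alpha)$. At most $(2r/h)^{D-1}$ such lines meet $Q$. ∎

**Lemma 4 (Mean lift error).** *Under Assumption 2 and $h\le\sigma$,*
$$h^D\sum_gE_g\le\frac{C\Lambda}aW_1(\nu,\mu).$$

*Proof.* Put $\alpha_0=c_1e^{-2D}a\sigma^D$ and $R_0=2\sigma\sqrt{\log(e/\alpha_0)}$. Then $K_\mu\ge2\alpha_0$ on $\Omega$ by (7). Since $a\sigma^D\le1$, we also have $\sigma^2+hR_0\le C\Lambda\sigma^2$. For $\eta\in\{\mu,\nu\}$ define $U_\eta=(\sigma+m_\eta)\Theta/(\sigma K_\eta)$.

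***Covered nodes.*** Apply Lemma 3 on a cube $Q$ of side $\sigma$ to each band $[2^j\alpha_0,2^{j+1}\alpha_0]$ with $2^j\alpha_0\le1$. This gives
$$h^D\sum_{\xi\in\Xi\cap Q:\ K_\eta(\xi)\ge\alpha_0}\frac{\sigma+m_\eta(\xi)}{\sigma K_\eta(\xi)}\le\sum_{j\ge0}\frac{C\Lambda\sigma^D}{2^j\alpha_0}\le\frac{C\Lambda}a.$$
Over a tiling by such cubes, $\sum_Q\sup_{x\in Q}\kappa_{2\sigma}(x,y)\le C$ for every $y$. Hence, for any coupling,
$$h^D\sum_{g:\ K_\eta(\xi_g)\ge\alpha_0}U_\eta(\xi_g)\le\frac{C\Lambda}a\int\min\{|y-y'|,\sigma\}\,d\pi.\tag{12}$$
Multiplying the last two inequalities of Lemma 1 gives
$$E\le C\sqrt{U_\mu U_\nu}\le C(U_\mu+U_\nu).\tag{13}$$
Now take $\pi$ optimal for $W_1$. Then (12) and (13) handle all nodes with $K_\nu\ge\alpha_0$.

***The cost of a hole.*** Let $X=\{\xi\in\Xi:K_\nu(\xi)<\alpha_0\}$. On $X$ we have $K_\mu/2\le K_\mu-K_\nu\le C\Theta/\sigma$, so $m_\mu\le CU_\mu$. By (5) and (12), it remains to bound $h^D\sum_Xm_\nu$.

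For $\xi\in X$, let $\rho=\rho(\xi)$ be the smallest radius $2^j\sqrt D\sigma$, $j\ge0$, with $\nu(B(\xi,2\rho))\ge c_1a\sigma^D$. Then
$$K_\nu(\xi)\ge c_1a\sigma^De^{-2\rho^2/\sigma^2}.\tag{14}$$
Since $K_\nu(\xi)<\alpha_0$, this forces $j\ge1$. Minimality gives $\nu(B(\xi,\rho))<c_1a\sigma^D\le1$, so $\rho<\sqrt D$. By (7), $\mu(B(\xi,\rho/2))\ge2c_1a(\rho/2)^D$. Thus mass at least $c_1a(\rho/2)^D$ moves from $B(\xi,\rho/2)$ to the complement of $B(\xi,\rho)$, and
$$T(B(\xi,\rho))\ge c_1a(\rho/2)^{D+1}.\tag{15}$$

***The error in a hole.*** Apply ball selection to $X$. By (14), Lemma 3 applies to $X_j$ with
$$r=4\rho_j,\qquad\beta=\alpha_0,\qquad\alpha=\alpha_0e^{-2\rho_j^2/\sigma^2},\qquad R\le R_0+3\rho_j.$$
If $\rho_j\ge R_0$, its first assertion gives $m_\nu\le5\rho_j$ on $X_j$. If $\rho_j<R_0$, its second assertion applies with $R\le4R_0$ and $\log(e\beta/\alpha)\le3\rho_j^2/\sigma^2$. In both cases,
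$$h^D\sum_{\xi\in X_j}m_\nu(\xi)\le C\Lambda\rho_j^{D+1}.$$
By (15) and disjointness, $\sum_j\rho_j^{D+1}\le CW_1(\nu,\mu)/a$. ∎

**Lemma 5 (Decoder weights).** *For $x\in\Omega$, $b_g(x)\le C(h/\ell)^D\kappa_\ell(x,\xi_g)$. Consequently $\int_\Omega b_g\le Ch^D$, and for some $C_1=C_1(D)$ the nodes in $B(x,C_1\ell)$ carry weight at least $1/2$.*

*Proof.* If $\sigma_{\rm dec}\ge h$, a cube of side $\ell$ in $\Omega$ that contains $x$ contains at least $(\ell/2h)^D$ nodes. The denominator of $b_g$ is then at least $c(\ell/h)^D$. If $\sigma_{\rm dec}<h$, some node lies within $\sqrt Dh/2$ of $x$, so
$$b_g(x)\le\exp\Big(-\frac{(|x-\xi_g|^2-Dh^2/4)_+}{2\sigma_{\rm dec}^2}\Big)\le e^{D/8}\kappa_h(x,\xi_g).$$
Integration gives the second assertion. By (6), the weight outside $B(x,C_1\ell)$ is at most $Ce^{-C_1^2/4}$. ∎

### C.3 Stability of the Field Operator

**Lemma 6 (Local and averaged propagation).** *Let $\omega_g(x)=\frac12(b_g(x)+1/G)$. The forecasts at $x$ computed from two lifted fields $\mathbf r,\mathbf r'$ bounded by $B_\zeta$ differ by at most $C_\theta\sum_g\omega_g(x)\|\mathbf r_g-\mathbf r'_g\|$. In particular,*
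$$\Delta(x)\le C_\theta L_\zeta\sum_g\omega_g(x)E_g.$$
*The constant $C_\theta$ depends only on $D$, $B_\zeta$, the trained maps, and the spectral design. It does not depend on the grid or the bandwidths.*

*Proof.* Let $u_g=\|\mathbf r_g-\mathbf r_g'\|$ and $\bar u=G^{-1}\sum_gu_g$. Call a grid quantity *controlled* if it is bounded by a constant and its two versions differ at node $g$ by at most a constant times $u_g+\bar u$. These constants may depend only on the data listed in the statement.

Controlled quantities are closed under sums, products, multiplication by phases, nodewise locally Lipschitz maps, and grid averaging. The features $\mathbf z$ are controlled. Hence so are their Fourier coefficients and the descriptor $\mathbf c$.

Suppose that the input to a block is controlled. Then so are $\mathbf X^{\rm c}$, the Fourier term in (1), and the numerator and denominator of the attention term. Bounded preactivations keep every entry of $\mathbf q_g$ and $\mathbf k_j$ above a positive constant. The denominator is therefore bounded below, and the quotient is controlled. Stabilized LayerNorm is locally Lipschitz, so the output is controlled.

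By induction $\mathbf H$ is controlled. Gathering with weights $b_g(x)$ and applying the readout finishes the proof. ∎

**Lemma 7 (A network for the lower bounds).** *For every width $d\ge2$ and depth $L$, there are parameters $\theta_0$ and a unit vector $\mathbf v$, independent of the bandwidths and the grid, with the following properties. Let $\zeta=f\mathbf v$, where $f$ is 1-Lipschitz and $|f|\le\sqrt D$.*

*(i) If $I_\nu f-I_\mu f$ has one sign on $\Xi$, then $\Delta(x)\ge c\sum_gb_g(x)|I_\nu f-I_\mu f|(\xi_g)$.*

*(ii) For $y_0\in\operatorname{supp}\mu$ and $y_1\in\Omega\setminus\{y_0\}$, put*
$$J(x)=\frac{|F_x(y_1)-F_x(y_0)|}{|y_1-y_0|\,K_\mu(x)},$$
*with $F_x$ as in (9). There are layouts $\mathcal S_k\supset\Xi$ with $w_k=W_1(\nu_{\mathcal S_k},\mu)\to0$ such that, for all sufficiently small $\sigma_{\rm dec}$ and all $g$,*
$$\liminf_k\frac{\Delta(\xi_g)}{w_k}\ge cJ(\xi_g),\qquad\liminf_k\frac{\overline\Delta}{w_k}\ge ch^D\sum_jJ(\xi_j).$$

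*Proof.* Choose $\mathbf v\perp\mathbf 1$ and $\psi_\theta(\mathbf r,\xi)=\mathbf r$. Set the Fourier multipliers, $O$, and all biases to zero, and all LayerNorm scales to one. Let $\mathbf v^\top$ be the only nonzero row of $\mathbf W_{\rm out}$. Then $\operatorname{LN}(t\mathbf v)=\lambda(t)\mathbf v$, where $\lambda(t)=t/\sqrt{t^2/d+\epsilon_{\rm LN}}$, and the field part of the forecast is
$$\lambda\Big(\sum_gb_g(x)\,\lambda^{\circ L}\big(I_\nu f(\xi_g)\big)\Big).\tag{16}$$
The derivative $\lambda'$ is bounded, and bounded away from zero on bounded intervals. This proves (i).

For (ii), choose $0<t_k\le\mu(B(y_0,1/k))/k$ and move mass $t_k$ from that ball to $y_1$. Empirical measures of finite sets containing $\Xi$ are $W_1$-dense. We may therefore choose $\nu_k=\nu_{\mathcal S_k}\ne\mu$ within $t_k^2$ of the resulting measure. Then $w_k\le t_k(|y_1-y_0|+o(1))$, and (9) gives
$$\frac{I_{\nu_k}f(\xi_g)-I_\mu f(\xi_g)}{t_k}\longrightarrow\frac{F_{\xi_g}(y_1)-F_{\xi_g}(y_0)}{K_\mu(\xi_g)}.$$
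Apply the chain rule to (16), and then let $\sigma_{\rm dec}\to0$. If $\xi_g$ is the unique nearest node to $x$, then $b_g(x)\to1$ and only the $g$th term survives. This holds at $x=\xi_g$ and on a subset of $\Omega$ of volume at least $(h/2)^D$. Both inequalities follow, the second by dominated convergence. ∎

### C.4 Pointwise Sensor Consistency

**Theorem 1 (Sharp sensor-discretization consistency).** *Let $p\in[1,\infty]$, $\sigma,\sigma_{\rm dec}\in(0,1]$, and $x\in\Omega$, and let the grid be arbitrary.*

*(i) Under Assumptions 2 and 3, every $\nu$ satisfies*
$$\Delta(x)\le CC_\theta L_\zeta\,\mathcal R_p\big(W_p(\nu,\mu)\big).$$

*(ii) Let $\mu$ have any density with values in $[a,\bar a]$, and let $0<w\le1$. There are a layout $\mathcal S\ni x$ with $W_p(\nu_{\mathcal S},\mu)\le w$ and a field with $L_\zeta,B_\zeta\le1$ for which the network $\theta_0$ has $\Delta(x)\ge c\,\mathcal R_p(w)$.*

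*Proof.* We use the fact that $\Phi_p(t\varepsilon)\le t\Phi_p(\varepsilon)$ for $t\le1$.

***Upper bound.*** The case $p=\infty$ follows from Lemmas 2 and 6. For $p<\infty$, put $w=W_p(\nu,\mu)$, $\varepsilon=\sum_g\omega_g(x)E_g$, and $r=\max\{\sigma,\varepsilon\}$. Some node has $E_g\ge\varepsilon$, so (10) gives $\varepsilon^pr^D\le(Cw)^p$.

The nodes with $E_g\ge\varepsilon/2$ contribute at least $\varepsilon/2$ to the sum defining $\varepsilon$. Also $\omega_g\le C(h/\ell)^D$, by Lemma 5 and $1/G\le h^D$. Jensen's inequality and (10) give
$$(\varepsilon/2)^p\le\sum_{g:\ E_g\ge\varepsilon/2}\omega_gE_g^p\le C\,\frac{(h/\ell)^D}{\min\{h,r/2\}^D}\,(Cw)^p.$$
Since $V(r)=\max\{r,\ell\min\{1,r/h\}\}^D$, the two estimates yield $\Phi_p(\varepsilon)\le Cw$. Hence $\varepsilon\le C\mathcal R_p(w)$, and Lemma 6 proves (i).

***Target nodes.*** For (ii), fix $\varepsilon\in(0,1]$. We first construct $\nu$ and $f$ with
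$$W_p(\nu,\mu)\le C_2\Phi_p(\varepsilon),\qquad\Delta(x)\ge c\varepsilon,\tag{17}$$
where $C_2\ge1$. Put $r=\max\{\sigma,\varepsilon\}/2$. Partition $\mathbb R^D$ into half-open cubes of diameter $r/4$. Color them periodically with $C$ colors so that distinct cubes of one color are more than $4r$ apart.

By Lemma 5, for some color the set $Y$ of its nodes in $B(x,C_1\ell)$ has decoder weight at least $c$. Let $X$ contain one node of $Y$ from each cube that meets $Y$. Every node of $Y$ is within $r/4$ of $X$. Counting nodes and counting cubes gives
$$|X|r^D\le Cr^D\min\{\ell/h,\max\{1,\ell/r\}\}^D=CV(r)\le CV(2r).\tag{18}$$

***The case $\varepsilon\ge\sigma$.*** For each $z\in X$, move all the mass of $B(z,r)$ to one point of $\Omega$ at distance $r$ from $z$. The resulting $\nu$ has $W_p(\nu,\mu)\le2r(C|X|r^D)^{1/p}\le C\Phi_p(\varepsilon)$, by (18).

Take $f=(r-\operatorname{dist}(\cdot,X))_+$. Then $I_\nu f=0\le I_\mu f$ everywhere. For $\xi\in Y$, we have $f\ge r/2$ on $B(\xi,\sigma/8)$, and the density bounds give $I_\mu f(\xi)\ge cr$. Lemma 7(i) proves (17).

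***The case $\varepsilon<\sigma$.*** Put $t=\varepsilon/\sigma$ and $s=r/\sqrt D$. For each $z\in X$, choose a cube of side $s$ in $\Omega$ that contains $z$. Let $A^-$ and $A^+$ be the unions of the first and last thirds of these cubes along the first axis. Set
$$\chi=\mathbf 1_{A^+}-\mathbf 1_{A^-},\qquad d\nu=d\mu+ta\chi\,dy,\qquad f=\min\{s/3,\operatorname{dist}(\cdot,A^-)\}.$$
The map $y\mapsto y+t\mathbf e_1\int_0^{y^{(1)}}\chi(u,y^{(2)},\dots,y^{(D)})\,du$ sends $a(1+t\chi)\,dy$ to $a\,dy$. It is the identity off the cubes and moves points by at most $ts$. Leaving the nonnegative remainder $d\mu-a\,dy$ in place, we get $W_p(\nu,\mu)\le ts(|X|s^D)^{1/p}\le C\Phi_p(\varepsilon)$.

Since $f=0$ on $A^-$ and $f=s/3$ on $A^+$, identity (9) reads
$$K_\nu\,(I_\nu f-I_\mu f)=ta\Big[\big(\tfrac s3-I_\mu f\big)\int_{A^+}\kappa_\sigma(\cdot,y)\,dy+I_\mu f\int_{A^-}\kappa_\sigma(\cdot,y)\,dy\Big]\ge0.$$
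On $Y$, both integrals are at least $c\sigma^D$, while $K_\nu\le C\sigma^D$. So $I_\nu f-I_\mu f\ge c\varepsilon$ on $Y$, and Lemma 7(i) proves (17).

***Finite layouts.*** Since $\Phi_p(1)=1$, we may take $\varepsilon=\mathcal R_p(w)/(2C_2)$. Then $W_p(\nu,\mu)\le w/2$ and $\Delta(x)\ge c\mathcal R_p(w)$. At fixed bandwidths and grid, $\Delta(x)$ is weakly continuous in $\nu$. For $p<\infty$, layouts containing $x$ are $W_p$-dense, which finishes the proof.

For $p=\infty$, cut $\Omega$ successively along each axis into $k$ slabs of equal $\mu$-mass. This gives $k^D$ boxes of equal mass with sides at most $\bar a/(ak)$. Independently for each box, draw a sensor from the conditional law of $y'$ given that $y$ lies in the box, under the coupling constructed above. Replace the sensor of one box containing $x$ by $x$, and move the others by at most $1/k$ to make all sensors distinct. Then $W_\infty(\nu_{\mathcal S},\mu)\le w/2+C/k$. Moreover, $\nu_{\mathcal S}\to\nu$ weakly in probability, by Chebyshev's inequality. Some realization with large $k$ has the required properties. ∎

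**Corollary 1 (Local refinement).** *Suppose that distinct sensors are at least $2c_qh_{\mathcal S}$ apart, where $h_{\mathcal S}=\sup_{x\in\Omega}\operatorname{dist}(x,\mathcal S)$. For every $\sigma\in(0,1]$, the forecast is within $CC_\theta L_\zeta(h_{\mathcal S}+\sigma)$ of the forecast computed from $\mathbf r_g=\zeta(\xi_g)$, with $C=C(D,c_q)$.*

*Proof.* Let $\mu$ spread each sensor's mass uniformly over its Voronoi cell in $\Omega$. The cells have comparable volumes, so $\mu$ has density bounds depending only on $D$ and $c_q$. Also $W_\infty(\nu_{\mathcal S},\mu)\le h_{\mathcal S}$. Lemma 2 and (8) give $\|I_{\nu_{\mathcal S}}\zeta-\zeta\|\le L_\zeta(E+m_\mu)\le CL_\zeta(h_{\mathcal S}+\sigma)$. Apply Lemma 6. ∎

### C.5 Mean Sensor Consistency

Let $\mathsf C(\mu,\sigma,h)$ be the supremum of $\overline\Delta/W_1(\nu_{\mathcal S},\mu)$ for the network $\theta_0$. It is taken over layouts with $\nu_{\mathcal S}\ne\mu$, decoder bandwidths, and 1-Lipschitz fields bounded by $\sqrt D$.

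**Theorem 2 (Bandwidth-free consistency).** *Let $h\le\sigma$.*

*(i) Under Assumption 2, every $\nu$ and every decoder bandwidth satisfy*
$$\overline\Delta\le CC_\theta L_\zeta\,\frac\Lambda a\,W_1(\nu,\mu).$$

*(ii) For every probability measure $\mu$, with the convention $1/0=\infty$,*
$$\frac c{a_*(\mu)}\le\sup_{0<\sigma\le1}\ \limsup_{h\to0}\ \mathsf C(\mu,\sigma,h)\le\frac{CC_{\theta_0}}{a_*(\mu)}.$$

*(iii) For $0<a\le1/2$, all $\sigma\le\sigma_0(a,D)$ and all $h\le\sigma$, some $\mu\ge a\,\mathrm{Leb}|_\Omega$ has $\mathsf C(\mu,\sigma,h)\ge c\Lambda/a$.*

*Proof.* Lemma 5 gives $\int_\Omega\omega_g\le Ch^D$, so Lemmas 4 and 6 prove (i). Since $\Lambda\to1$ as $h\to0$, the upper bound in (ii) follows.

***Necessity of coverage.*** Let $\sigma\le1/2$ and $x_0\in\Omega$. Let $y_0$ be a nearest point of $\operatorname{supp}\mu$ to $x_0$, and put $s=\max\{\delta_\mu(x_0),\sigma\}$. If $\delta_\mu(x_0)\ge\sigma$, take $y_1=x_0$. Otherwise, take $y_1\in\Omega$ at distance $\sigma$ from $y_0$. With $f=\min\{s,|\cdot-y_1|\}$,
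$$F_x(y_0)-F_x(y_1)=\kappa_\sigma(x,y_0)\big(s-I_\mu f(x)\big)+\kappa_\sigma(x,y_1)\,I_\mu f(x).$$
Suppose that $|x-x_0|\le\sqrt D\sigma$. In the first case, $I_\mu f=s$ and $\kappa_\sigma(x,y_1)\ge c$. In the second, both kernel values are at least $c$. Since $|y_1-y_0|=s$,
$$J(x)\ge c/K_\mu(x)\qquad\text{for }|x-x_0|\le\sqrt D\sigma.\tag{19}$$
At least $(\sigma/2h)^D$ nodes lie in this ball. Lemma 7(ii) and (6) give
$$\mathsf C(\mu,\sigma,h)\ge\frac{c\,\sigma^D}{\int\kappa_{\sqrt2\sigma}(x_0,y)\,d\mu(y)}\qquad\text{for every }x_0\in\Omega.\tag{20}$$
Suppose that the middle quantity in (ii) equals $A<\infty$. By (20), the convolution of $\mu$ with $\mathcal N(0,2\sigma^2\mathrm I)$ has density at least $c/A$ on $\Omega$ for every $\sigma\le1/2$. Testing against nonnegative continuous functions and letting $\sigma\to0$ gives $a_*(\mu)\ge c/A$. This proves (ii).

***Necessity of $\Lambda$.*** Take $\mu=a\,\mathrm{Leb}|_\Omega+(1-a)\delta_{R\mathbf e_1}$. With $R=1$ and $x_0=0$, (20) gives $\mathsf C\ge c/a$ for small $\sigma$.

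Next choose $R$ with $e^{-R^2/2\sigma^2}=a\sigma^D$, so that $2\sigma\le R\le1$ for small $\sigma$. Take $y_0=0$, $y_1=\sigma\mathbf e_1$, and $f(y)=(y^{(1)}-\sigma)_+$. At least $(\sigma/h)^{D-1}$ nodes $\xi$ lie in $\{0\}\times[0,\sigma]^{D-1}$. At each of them, $K_\mu(\xi)\le Ca\sigma^D$, and the atom contributes at least $ca\sigma^D$ to $K_\mu(\xi)$. Thus $I_\mu f(\xi)\ge cR$, and
$$|F_\xi(y_1)-F_\xi(y_0)|=(1-e^{-1/2})\,\kappa_\sigma(\xi,0)\,I_\mu f(\xi)\ge cR.$$
Lemma 7(ii) gives $\mathsf C\ge chR/(a\sigma^2)\ge c(\Lambda-1)/a$. The better of the two examples proves (iii). ∎

**Corollary 2 (Expansion without a common reference).** *Let $|\mathcal S|=N$, let $\nu_{\mathcal S}$ satisfy Assumption 2, and let $h\le\sigma$. Adding any $N'\le N$ sensors gives*
$$\overline\Delta\le CC_\theta L_\zeta\,\frac{\Lambda\sigma}a\,\frac{N'}N.$$

*Proof.* Let $\mu$ and $\nu$ be the old and new empirical measures. Then $\nu\ge\frac N{N+N'}\mu\ge\frac12\mu$, so $K_\nu\ge\alpha_0$ everywhere. Some coupling moves mass at most $N'/N$. Apply (12) and (13) to this coupling, and then Lemmas 5 and 6. ∎

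### C.6 Arbitrary Reference Measures

**Theorem 3 (Optimal fixed-bandwidth constant).** *Let $\mu$ be any probability measure on $\Omega$. Put $w=W_1(\nu,\mu)$ and $w_*=\min_g(\sigma+\delta_\mu(\xi_g))K_\mu(\xi_g)$. For every $x\in\Omega$,*
$$\Delta(x)\le CC_\theta L_\zeta\,\frac w{w_*},\qquad\text{and}\qquad\Delta(x)\le CC_\theta L_\zeta\,\Gamma w\quad\text{if }w\le cw_*.$$
*Conversely, if $\sigma\le1/6$, there are a query $x$, a decoder bandwidth, a 1-Lipschitz field, and layouts containing $x$ with $w\to0$ along which the network $\theta_0$ has $\liminf\Delta(x)/w\ge c\Gamma$.*

Since $w_*\ge\sigma e^{-D/2\sigma^2}$, the first inequality recovers the factor $\sigma^{-1}e^{1/\sigma^2}$ of Xie et al. when $D=2$.

*Proof.* Fix a node $\xi$ and write $\delta=\delta_\mu(\xi)$. Let $y\in\operatorname{supp}\mu$ and $y'\in\Omega$. If $|y-y'|\ge\delta/2$, then $\min\{|y-y'|,\sigma\}\le C\sigma|y-y'|/(\sigma+\delta)$. Otherwise both points are at least $\delta/2$ from $\xi$, so both kernels in $\Theta(\xi)$ are at most $C\sigma/(\sigma+\delta)$. For an optimal coupling, it follows that
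$$\Theta(\xi)\le\frac{C\sigma w}{\sigma+\delta}.$$
The third inequality of Lemma 1, with $\sigma+m_\nu\le1+\sqrt D$, gives $E(\xi)\le Cw/w_*$. If $w\le cw_*$, the first inequality of Lemma 1 gives $K_\nu(\xi)\ge K_\mu(\xi)/2$, and the second gives $E(\xi)\le C\Gamma w$. Lemma 6 proves both upper bounds.

For the converse, let $x$ be a node attaining (4), and write $m=m_\mu(x)\ge\delta=\delta_\mu(x)$. By Lemma 7(ii), it suffices to arrange $J(x)\ge c\Gamma$. If $m<3\sigma$, then $\Gamma\le4/K_\mu(x)$, and (19) with $x_0=x$ suffices.

Otherwise, let $y_0$ be a nearest support point to $x$ and take $f=|\cdot-x|$, so that $F_x(y)=\kappa_\sigma(x,y)(|y-x|-m)$.

- If $\delta\ge\sigma$, take $y_1=x$. Then $|y_1-y_0|=\delta$ and $|F_x(y_1)-F_x(y_0)|\ge(1-e^{-1/2})m$.
- If $\delta<\sigma$, take $y_1\in\Omega$ at distance $3\sigma$ from $x$. Then $|y_1-y_0|\le4\sigma$ and $|F_x(y_1)-F_x(y_0)|\ge(\tfrac23e^{-1/2}-e^{-9/2})m$.

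In both cases, $J(x)\ge cm/\big((\sigma+\delta)K_\mu(x)\big)\ge c\Gamma$. ∎
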